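# Pointwise Estimation of the Density of Regression Errors by Selection of a Design Region

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate at a point the error density $f$, of regularity $\beta\ge1$, in the model $Y_i=b(X_i)+\epsilon_i$. Plancade bounded the quadratic risk by the rate for observed errors plus the integrated risk of an estimator $\widehat b$ of $b$. We prove two results. First, for an arbitrary $\widehat b$, the squared regression error can be raised to the power $\min(\beta,2)$, and it need only be small on one of $K$ regions of the design space, which is not known in advance. We determine the cost of finding this region up to a constant. Second, suppose that $b$ is $\alpha$-Hölder on an unknown interval and merely bounded elsewhere. The minimax exponent of the quadratic risk is then
$$\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{2\alpha\beta}{2\alpha+1},\ \frac{8\alpha}{4\alpha+1},\ \frac\beta2\Big\},$$
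and the last entry disappears when $b$ is Hölder everywhere. One estimator attains both exponents without knowing $\alpha$, $\beta$ or the design density.

Key words: regression error, density estimation, oracle inequality, minimax rate, adaptivity.

Mathematics Subject Classification: 62G07, 62G08, 62C20.

## 1. INTRODUCTION

Let $(X_i,Y_i)$ be observations from the model
$$Y_i=b(X_i)+\epsilon_i,\tag{1}$$
in which the errors are i.i.d., centered and independent of the design, with unknown density $f$. We study the quadratic risk of estimators of $f(x_0)$, where $x_0$ is a given point.

The usual approach is to apply a density estimator to the residuals $Y_i-\widehat b(X_i)$. For a Lipschitz density of regularity $\beta$, and any $\widehat b$ computed from a separate sample, Plancade [14, Theorem 4.1] obtains in this way an adaptive estimator whose risk is at most
$$C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}+C\,\mathbb E\|\widehat b-b\|_X^2 .\tag{2}$$
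Here $\|\cdot\|_X$ is the $L^2$-norm for the law of $X_1$. The first term is the adaptive rate for observed errors. It dominates when the regularity $\alpha$ of $b$ is at least $\beta$. Comment 4 of [14] suggests that the second term might be avoidable.

Several works remove this term under smoothness assumptions. Efromovich [4] does so for the integrated risk, with a differentiable regression function and design density. For twice differentiable $f$ and $b$, Samb [16] obtains the pointwise rate $n^{-2/5}$ in probability in dimension at most two. Györfi and Walk [6] show that a partitioning estimator causes no loss in dimension at most three, when $f$ is twice differentiable with compact support. For the error variance, the minimax rate is $n^{-1}+n^{-8\alpha/(4\alpha+1)}$; see Shen *et al.* [17], and Aronow and Lopatto [1] for errors whose law depends on the design. In all these works, $b$ is controlled on a region specified in advance.

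The errors have the same law everywhere, so one good region should be enough even if its position is unknown. Reading the noise *level* from the most homogeneous blocks is an old device in image processing (Meer *et al.* [12]). For the *density*, we know of no risk bounds for such a selection, nor of its cost.

This paper contains two results. The first keeps the setting of (2), where $\widehat b$ is arbitrary. Take $K$ regions with at least $N$ observations each, and let $v_k$ be the empirical variance of $\widehat b-b$ on the $k$th region. We obtain the bound
$$C\Big(\frac{\log N}{N}\Big)^{2\beta/(2\beta+1)}+C\Big(\min_kv_k+\sqrt{\frac{\log K}N}\Big)^{\min(\beta,2)},$$
and we prove that its second term is optimal up to a constant. The case $K=1$ already improves (2). The second result gives the minimax exponents stated in the abstract. In particular, for twice differentiable $f$, the rate for observed errors is attained as soon as $b$ is Hölder of order $\alpha>1/3$ on some interval of prescribed length, and $1/3$ cannot be lowered. The bound (2) requires $\alpha\ge2$ everywhere.

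Several of the tools are borrowed. We use thresholding (Donoho *et al.* [3]) with empirical thresholds (Juditsky and Lambert-Lacroix [9]), Lepski's comparison rule [10], and medians of U-statistics (Joly and Lugosi [8]). Differences of close pairs come from variance estimation (Müller *et al.* [13], Robins *et al.* [15], and [17]). Our formulation of optimality for an arbitrary $\widehat b$ follows Balakrishnan *et al.* [2]; Jin *et al.* [7] give lower bounds of that kind for residual moments.

Section 2 fixes the notation and Section 3 provides a density estimator. Sections 4 and 5 state the two results. The upper bounds are proved in Sections 6–8 and the lower bounds in Section 9. Section 10 collects deviation inequalities.

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

We put $\ell=\log n$ and $\rho_N=(\log N/N)^{2\beta/(2\beta+1)}$. The standard normal density is $\varphi$. The letters $C,c$ denote positive constants which may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Ties in selection rules are broken in a fixed order.

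### 2.2. Spaces of Functions

Let $r$ be the largest integer less than $\beta$. We denote by $|t|_\beta$ the maximum of $\|t\|_\infty,\dots,\|t^{(r)}\|_\infty$ and of the Hölder constant of order $\beta-r$ of $t^{(r)}$. The class $\mathcal F(\beta,L)$ consists of the centered densities with $|f|_\beta\le L$ and $\int x^6f\le L$. Since $f$ is Lipschitz in (2), we take $\beta\ge1$ in this class.

Let $J_k=[(k-1)/K,k/K[$ for $k=1,\dots,K$. The class $\mathcal B_K(\alpha,L)$ consists of the measurable functions $b$ on $[0,1[$ such that $\|b\|_\infty\le L$ and $|b|_\alpha\le L$ on *at least one* $J_k$. Thus $\mathcal B_1(\alpha,L)$ is the usual Hölder ball. The second condition holds whenever $|b|_\alpha\le L$ on some interval of length $2/K$.

### 2.3. Collection of Kernels

Fix a real even Schwartz function $\psi_0$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $j\ge1$, set $\psi_j(x)=2^j\psi_0(2^jx)-2^{j-1}\psi_0(2^{j-1}x)$. Then $\|\psi_j\|_\infty+\int\psi_j^2\le C2^j$. Moreover, $g=\sum_{j\ge0}\psi_j*g$ pointwise for every bounded continuous $g$.

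## 3. DENSITY ESTIMATION BY POINTWISE THRESHOLDING

### 3.1. Framework and Assumptions

Let $V_1,\dots,V_N$ be independent variables with possibly different densities, and let $g$ be the average of these densities. For $\beta>0$, consider the following assumption.

$\mathbf{H_{bias}}(\beta)$: $g$ is continuous, $\|g\|_\infty\le L$, and $\|\psi_j*g\|_\infty\le L2^{-j\beta}$ for all $j\ge0$.

Up to a change of $L$, this covers the bounded densities of both regularity classes used in [14]. For the Hölder class of order $\beta$, use Taylor's formula and the vanishing moments of $\psi_j$, $j\ge1$. For the Sobolev class of order $\beta+1/2$, apply the Cauchy–Schwarz inequality on the frequencies $2^{j-1}\le|u|\le2^{j+1}$.

### 3.2. Construction of the Estimator and Result

For $N\ge3$ and $2^j\le N/\log N$, let
$$\widehat d_j=\frac1N\sum_i\psi_j(x-V_i),\qquad \widehat w_j=\frac1N\sum_i\psi_j^2(x-V_i),\qquad \lambda_j=\kappa_0\Big(\sqrt{\frac{\widehat w_j\log N}N}+\frac{2^j\log N}N\Big).$$
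Here $\kappa_0$ is a large constant depending only on $\psi_0$. Set
$$\widehat g(x)=\sum_{j:\,2^j\le N/\log N}\widehat d_j\,\mathbf 1_{\{|\widehat d_j|>\lambda_j\}},\tag{3}$$
and $\widehat g=0$ if $N<3$. The next result is of a standard kind. We prove it because the $V_i$ need not be identically distributed.

**Proposition 3.1.** *We always have $|\widehat g|\le CN$. Under $H_{\rm bias}(\beta)$, for all $N\ge3$ and $x\in\mathbb R$,*
$$P\big[(\widehat g-g)^2(x)>C\rho_N\big]\le4N^{-9},$$
*where $C$ depends on $(\beta,L)$.*

## 4. ERROR DENSITY ESTIMATION FROM AN ARBITRARY ESTIMATOR OF $b$

### 4.1. Framework and Assumptions

We observe $n$ pairs from (1). The $X_i$ lie in any measurable space and may be deterministic. Let $\widehat b$ be any estimator such that $(X_1,\dots,X_n,\widehat b)$ is independent of $(\epsilon_1,\dots,\epsilon_n)$. We write $\mathbb E_0$ for the expectation given the design and $\widehat b$.

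Let $A_1,\dots,A_K$ be measurable sets, which may overlap. Put $I_k=\{i:X_i\in A_k\}$, $N_k=|I_k|$ and $N=\min_kN_k$. A bar with index $k$ denotes an average over $I_k$. Let
$$\Delta_i=(b-\widehat b)(X_i),\qquad v_k=\frac1{N_k}\sum_{i\in I_k}(\Delta_i-\bar\Delta_k)^2 .$$
For $\gamma\in[1,2]$, we use the following assumption.

$\mathbf{H_{error}}(\gamma)$: $|f|_\gamma\le L$ and $\sigma^2=\mathbb E\epsilon_1^2\le L$. If $K\ge2$, also $\mathbb E\epsilon_1^4\le L$.

### 4.2. Definition of the Estimator

With $R_i=Y_i-\widehat b(X_i)$, let
$$\widehat{\rm Crit}(k)=\frac1{N_k}\sum_{i\in I_k}(R_i-\bar R_k)^2,\qquad \widehat k=\arg\min_k\widehat{\rm Crit}(k).$$
Let $\widehat g_k$ be the estimator (3) computed from $(R_i)_{i\in I_k}$, and let $\widehat c_k=\lfloor N_k\bar R_k\rfloor/N_k$ be the rounded mean residual. We define
$$\widehat f(x_0)=\widehat g_{\widehat k}(x_0+\widehat c_{\widehat k}).$$

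### 4.3. Results

**Theorem 4.1.** *Suppose that $f$ satisfies $H_{\rm bias}(\beta)$ and $H_{\rm error}(\gamma)$. The following bounds hold with $C$ depending only on $(\beta,L)$.*

(i) *If $N\ge\max(K,3)$, then*
$$\mathbb E_0(\widehat f-f)^2(x_0)\le C\rho_N+C\min\Big\{1,\ \max_kv_k,\ \min_kv_k+\sqrt{\frac{\log K}N}\Big\}^{\gamma}.\tag{4}$$

(ii) *Let $n\ge3$, $K=1$, and let $A_1$ be the whole space. If the $X_i$ are i.i.d. and independent of $\widehat b$, then*
$$\mathbb E(\widehat f-f)^2(x_0)\le C\rho_n+C\,\mathbb E\min\big\{1,\|\widehat b-b\|_X^{2\gamma}\big\}.\tag{5}$$

**Comment 1.** With $\gamma=1$, (5) implies (2) under the assumptions of [14], where a finite variance is used in Lemma 7.1. No lower bound on $\beta$ has to be known. For a Hölder density one may take $\gamma=\min(\beta,2)$, which gives a remainder of smaller order for every $\beta>1$.

The last entry of the minimum in (4) requires nothing of $b$ or $\widehat b$ outside a single $A_k$, not even boundedness. The middle entry is at most $N^{-1}\sum_i\Delta_i^2$. Hence, when $N\asymp n$, selecting a region does not worsen the order of (2).

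For the lower bound, let the $X_i$ be i.i.d. uniform on $[0,1[$, and fix a measurable function $b_0$ which plays the role of $\widehat b$. Let $\Theta_K(\delta)$ be the set of measurable $b$ such that $|b-b_0|\le1$ everywhere and $|b-b_0|\le\delta$ on at least one $J_k$.

**Theorem 4.2.** *Let $\beta\ge1$ and $L\ge L_0(\beta,x_0)$. There exist $c,C,N_0$, depending only on $(\beta,L,x_0)$, with the following property. Let $\delta\in[0,1]$, $K\ge1$ and $\bar N=n/K\ge\max(2K,N_0)$, and put*
$$\mathcal R=\Big(\delta^2+\sqrt{\log K/\bar N}\Big)^{\min(\beta,2)} .$$
*Then, the infimum being taken over all estimators,*
$$c\big(\bar N^{-\frac{2\beta}{2\beta+1}}+\mathcal R\big)\le\inf_T\ \sup_{f\in\mathcal F(\beta,L),\ b\in\Theta_K(\delta)}\mathbb E\big(T-f(x_0)\big)^2\le C(\rho_{\bar N}+\mathcal R).$$

**Comment 2.** The second term of (2) therefore cannot be removed in general, and $\mathcal R$ is its optimal replacement. The only gap in Theorem 4.2 is the logarithm in $\rho_{\bar N}$. It also appears in (2), and is the usual price of pointwise adaptation to $\beta$ [10].

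## 5. ERROR DENSITY ESTIMATION OVER HÖLDER CLASSES

### 5.1. Framework and Outline

We now observe three independent i.i.d. samples $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$ of size $n$ from (1). The integer $K$ is fixed and known.

$\mathbf{H_X}$: $X_1$ takes values in $[0,1[$ and has a density between $1/L$ and $L$.

To go beyond the power 2 in Theorem 4.1, we estimate the second and third moments of $b-\widehat b$ and remove their effect. The difficulty is that $b$ need not be smooth on the selected interval. We therefore accept an interval only if it passes three tests. These tests bound the moments of $b-\widehat b$ on that interval, whether or not $b$ is smooth there.

Let $h$ be a function of one observation, or a symmetric function of two. Cut a sample into $\lceil64\ell\rceil$ blocks of equal maximal size. In each block, average $h$ over the observations, or over the pairs of distinct observations. We denote by $\mathrm{med}(h)$ the median of these averages. For an event $E$, put $\mathrm{med}(h\,|\,E)=\mathrm{med}(h\mathbf 1_E)/\mathrm{med}(\mathbf 1_E)$, with $x/0=0$.

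Let $\mathcal D$ and $\mathcal D'$ be the sets of powers of two in $[n^{1/3},n/\ell^2]$ and $[n^{1/3},n^2/\ell^4]$, respectively. Cut each $J\in\{J_1,\dots,J_K\}$ into $D$ equal intervals, called its $D$-cells. For two observations $(X,Y)$ and $(X',Y')$, let $E_{J,D}$ be the event that $X$ and $X'$ lie in the same $D$-cell of $J$. Put
$$t_D=\ell\sqrt{D/n},\qquad e_D=\ell^2\big(n^{-1/2}+\sqrt D/n\big).$$
For $M\in\mathcal D$, define $\alpha_M\in\,]0,1]$ by $M^{2\alpha_M+1}=n$.

### 5.2. Definition of the Estimator

**Step 1.** From $\mathcal Z_1$, compute for every $J$ and every $D\in\mathcal D'$
$$\widehat S(J,D)=\tfrac12\mathrm{med}\big((Y-Y')^2\,|\,E_{J,D}\big),$$
$$\widehat T(J,D)=\tfrac12\mathrm{med}\big((Y-Y')^2(Y+Y')\,|\,E_{J,D}\big)-\widehat S(J,D)\,\mathrm{med}(Y+Y'\,|\,E_{J,D}).$$
Let $\widehat\sigma^2=\min_{J,D}\{\widehat S(J,D)+2e_D\}$, and let $\widehat m_3$ be the value of $\widehat T$ at the minimizer. For $D\in\mathcal D$, let $\widehat b_{J,D}$ equal $\mathrm{med}(Y\,|\,X\in I)$ on each $D$-cell $I$ of $J$.

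**Step 2.** For each $J$ and each $M\in\mathcal D$, write $R=Y-\widehat b_{J,M}(X)$. From $\mathcal Z_2$, compute
$$\widehat Q(J,M,D)=D\,\mathrm{med}\big((R^2-\widehat\sigma^2)(R'^2-\widehat\sigma^2)\mathbf 1_{E_{J,D}}\big).$$
The pair $(J,M)$ is called *admissible* if:

- **(T1)** $\widehat S(J,D)\le\widehat\sigma^2+\ell D^{-2\alpha_M}+e_D$ for all $D\in\mathcal D'$ with $D\ge M$;
- **(T2)** $\sup_J|\widehat b_{J,D}-\widehat b_{J,M}|\le t_D$ for all $D\in\mathcal D$ with $D\ge M$;
- **(T3)** $\widehat Q(J,M,D)\le\ell t_M^4+\ell^2\sqrt D/n$ for all $D\in\mathcal D'$ with $D\ge M$.

Let $(\widehat J,\widehat M)$ be an admissible pair with the smallest $M$, and put $s=\ell^3t_{\widehat M}$. If no pair is admissible, the estimator is 0.

**Step 3.** For the selected pair, compute $\widehat u_j=\mathrm{med}(R^j\,|\,X\in\widehat J)$, $j=1,2,3$, from $\mathcal Z_2$. Let $\widehat\mu_2$ and $\widehat\mu_3$ be the projections of
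$$\widehat u_2-\widehat u_1^2-\widehat\sigma^2\qquad\text{and}\qquad\widehat u_3-3\widehat u_2\widehat u_1+2\widehat u_1^3-\widehat m_3$$
onto $[-s^2,s^2]$ and $[-s^3,s^3]$, respectively. Define $w_0,\dots,w_3$ by
$$\sum_iw_i=1,\qquad\sum_iw_i\,is=0,\qquad\sum_iw_i(is)^2=-\widehat\mu_2,\qquad\sum_iw_i(is)^3=\widehat\mu_3.\tag{6}$$
After division by the powers of $s$, this is a fixed Vandermonde system with bounded right-hand side. Hence $\sum_i|w_i|\le C$.

Finally, let $\widehat g$ be the estimator (3) computed from the residuals $R$ of those observations of $\mathcal Z_3$ for which $X\in\widehat J$. We define
$$\widetilde f(x_0)=\sum_{i=0}^3w_i\,\widehat g(x_0+\widehat u_1+is).$$

### 5.3. Results

Put
$$\eta_{n,1}=n^{-\frac{2\alpha\beta}{2\alpha+1}}+n^{-\frac{8\alpha}{4\alpha+1}},\qquad \eta_{n,K}=\eta_{n,1}+n^{-\beta/2}\quad(K\ge2).$$

**Theorem 5.1.** *Let $\alpha\in\,]0,1]$, $\beta\ge1$, $f\in\mathcal F(\beta,L)$ and $b\in\mathcal B_K(\alpha,L)$, and assume $H_X$. For $n\ge n_0$,*
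$$\mathbb E(\widetilde f-f)^2(x_0)\le C\rho_n+C\ell^{32}\eta_{n,K},$$
*where $C$ and $n_0$ depend on $(\alpha,\beta,L,K)$. If $b\in\mathcal B_1(\alpha,L)$, the same estimator satisfies this bound with $\eta_{n,1}$ in place of $\eta_{n,K}$.*

**Theorem 5.2.** *Let $\alpha\in\,]0,1]$, $\beta\ge1$, $K\ge1$ and $L\ge L_0(\beta,x_0)$, and let the design be uniform. There exists $c>0$ such that, for every large sample size $n$,*
$$\inf_T\ \sup_{f\in\mathcal F(\beta,L),\ b\in\mathcal B_K(\alpha,L)}\mathbb E\big(T-f(x_0)\big)^2\ge c\,n^{-\frac{2\beta}{2\beta+1}}+c\,\ell^{-6\beta}\eta_{n,K}.$$

**Comment 3.** Let
$$\alpha^*(\beta)=\max\Big\{\frac1{2\beta-1},\ \frac\beta{4\beta+4}\Big\}.$$
Over $\mathcal B_1$, the rate $\rho_n$ is attained if $\alpha>\alpha^*(\beta)$, and every estimator loses a power of $n$ if $\alpha<\alpha^*(\beta)$. Corollary 4.1 of [14] asks for $\alpha\ge\beta$.

If $\beta>3/2$, the same threshold holds over $\mathcal B_K$, so the smoothness of $b$ outside one unknown interval is irrelevant. If $\beta<3/2$ and $K\ge2$, a power of $n$ is always lost, even when $b$ vanishes on that interval.

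**Comment 4.** The exponents in the abstract also hold for $\alpha>1$. Indeed, at $\alpha=1$ we already have $\eta_{n,1}\le2n^{-2\beta/(2\beta+1)}$, and the other two lower bounds are proved with $b=0$ on the smooth interval. We do not determine the optimal powers of $\ell$.

## 6. PROOF OF PROPOSITION 3.1

The first assertion follows from $|\widehat d_j|\le C2^j$. Let $d_j=\psi_j*g(x)$, $w_j=\mathbb E\widehat w_j\le CL2^j$ and $y=\log N/N$. Apply Lemma 10.1(1) to $\psi_j(x-V_i)$ and to its square. With probability at least $1-4N^{-9}$, we have at all levels
$$|\widehat d_j-d_j|\le C_1(\sqrt{w_jy}+2^jy),\qquad|\widehat w_j-w_j|\le w_j/2+C_14^jy,$$
where $C_1$ depends only on $\psi_0$. For $\kappa_0$ large enough, this gives $|\widehat d_j-d_j|\le\lambda_j/2$ and $\lambda_j\le C\sqrt{2^jy}$.

If level $j$ is kept, its error is at most $\lambda_j/2\le|d_j|$. If it is discarded, its error is $|d_j|\le3\lambda_j/2$. Therefore
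$$|\widehat g-g|(x)\le C\sum_{j\ge0}\min\{\sqrt{2^jy},2^{-j\beta}\}+Cy^\beta\le Cy^{\beta/(2\beta+1)}.\qquad\square$$

## 7. PROOF OF THEOREM 4.1

We work given the design and $\widehat b$. The $(R_i)_{i\in I_k}$ are independent with average density $g_k=N_k^{-1}\sum_{i\in I_k}f(\cdot-\Delta_i)$. This function is $L$-Lipschitz and satisfies $H_{\rm bias}(\beta)$. Put
$$B_k=|g_k(x_0+\bar\Delta_k)-f(x_0)|,\qquad\omega(z)=\int_0^{|z|}\min(1,t^{\gamma-1})\,dt.$$
We have $B_k\le L$. The function $\omega$ is convex, and $\omega(z)\le\min(|z|,|z|^\gamma)$. The proof rests on four claims.

**Claim 1.** $\mathbb E_0\max_k(\widehat g_k-g_k)^2(x_0+\widehat c_k)\le C\rho_N$.

**Claim 2.** $\mathbb E_0\max_k\bar\epsilon_k^{\,2}\le C\log(2K)/N$.

**Claim 3.** *For every real $z$,* $B_k\le4LN_k^{-1}\sum_{i\in I_k}\omega(\Delta_i-z)$.

**Claim 4.** $(\mathbb E_0v_{\widehat k}^2)^{1/2}\le3\min_kv_k+C\sqrt{\log K/N}$.

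Since $\bar R_k=\bar\Delta_k+\bar\epsilon_k$, we have, at $k=\widehat k$,
$$|\widehat f-f|(x_0)\le|\widehat g_k-g_k|(x_0+\widehat c_k)+L(|\bar\epsilon_k|+1/N)+B_k.$$
By Claims 1 and 2 and $K\le N$, the first two terms contribute at most $C\rho_N$ to the risk. Claim 3 with $z=\bar\Delta_k$ and Jensen's inequality give $B_k^2\le C\min(1,v_k)^\gamma$. As $\gamma\le2$ and $v_{\widehat k}\le\max_kv_k$, Claim 4 yields (4).

For (5), take $z=0$ in Claim 3 and integrate over the design:
$$\mathbb E[B_1^2\,|\,\widehat b]\le C\big(\|\widehat b-b\|_X^{2\gamma}+\|\widehat b-b\|_X^2/n\big).$$
Use this bound if $\|\widehat b-b\|_X\le1$, and $B_1\le L$ otherwise. $\square$

*Proof of Claim 1.* By Chebyshev's inequality, $|\bar\epsilon_k|\le N_k^2$ with probability at least $1-LN_k^{-5}$. In that case $\widehat c_k$ belongs to a nonrandom set of at most $3N_k^3$ points. Apply Proposition 3.1 at each of them. The $k$th squared error is then at most $C\rho_{N_k}\le C\rho_N$, except with probability $CN_k^{-5}$. It never exceeds $CN_k^2$. The exceptional events thus contribute at most $C\sum_kN_k^{-3}\le CN^{-2}$. $\square$

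*Proof of Claim 2.* The case $K=1$ is immediate. Otherwise, let $H^2=N/\log(2K)$, and write $\epsilon_i$ as the sum of the centered versions of $\epsilon_i\mathbf 1_{\{|\epsilon_i|\le H\}}$ and $\epsilon_i\mathbf 1_{\{|\epsilon_i|>H\}}$. For the first part, Lemma 10.1(1), a union bound and integration give
$$C\log(2K)/N+CH^2\log^2(2K)/N^2\le C\log(2K)/N .$$
For the second part, bound the maximum by the sum. This gives $KL/(H^2N)\le L\log(2K)/N$. $\square$

*Proof of Claim 3.* Let $x=x_0+\bar\Delta_k-z$. Put $a=f'(x)$ if $\gamma>1$, and $a=0$ if $\gamma=1$. Then $|f(x-t)-f(x)+at|\le2L\omega(t)$ for all $t$. With $z_i=\Delta_i-z$, we have
$$B_k=\Big|N_k^{-1}\sum_{i\in I_k}f(x-z_i)-f(x-\bar z_k)\Big|.$$
The constant and linear terms cancel, and $\omega(\bar z_k)\le N_k^{-1}\sum\omega(z_i)$ by convexity. $\square$

*Proof of Claim 4.* We may assume $K\ge2$. Expanding the square gives
$$\widehat{\rm Crit}(k)=\sigma^2+v_k+U_k+2\sqrt{v_k/N_k}\,W_k-\bar\epsilon_k^{\,2},$$
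where
$$U_k=\frac1{N_k}\sum_{I_k}(\epsilon_i^2-\sigma^2),\qquad W_k=\frac1{\sqrt{N_kv_k}}\sum_{I_k}(\Delta_i-\bar\Delta_k)\epsilon_i,$$
and $W_k=0$ if $v_k=0$. The cross term is at most $v_k/2+2W_k^2/N$ in absolute value. If $k^*$ minimizes $v_k$, the definition of $\widehat k$ implies
$$\tfrac12v_{\widehat k}\le\tfrac32v_{k^*}+|U_{k^*}|+\max_k(-U_k)_++\frac4N\max_kW_k^2+\max_k\bar\epsilon_k^{\,2}.$$
The $L^2$-norm of $U_{k^*}$ is at most $C/\sqrt N$. That of $\max_k(-U_k)_+$ is at most $C\sqrt{\log K/N}$, by Lemma 10.1(2) and a union bound. Finally, $W_k$ and $\sqrt{N_k}\,\bar\epsilon_k$ have fourth moments at most $3L$. The last two terms therefore have $L^2$-norm at most $C\sqrt K/N\le C/\sqrt N$. $\square$

## 8. PROOF OF THEOREM 5.1

Throughout this section $n$ is large. Put $m_3=\mathbb E\epsilon_1^3$ and
$$\delta=n^{-\alpha/(2\alpha+1)},\qquad\tau=n^{-1/2}+n^{-4\alpha/(4\alpha+1)}.$$
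Then
$$\delta^4\le\tau\le n^{-1/2}+\delta^2.\tag{7}$$
Let $J^*$ be one of the intervals on which $|b|_\alpha\le L$. Let $M^*$ be the smallest power of two not less than $n^{1/(2\alpha+1)}$. Then $M^*\in\mathcal D$, $\ell\delta\le t_{M^*}\le2\ell\delta$, and $\alpha-C/\ell\le\alpha_{M^*}\le\alpha$.

We write $P_J$ and $\mathbb E_J$ for integration over a new observation given $X\in J$. The conditional expectation given the $D$-cell of $X$ is denoted by $\Pi_D$.

Let $\Omega$ be the event that Lemma 10.2 holds for all the medians of Steps 1–3, for all $(J,M,D)$ and all cells. For the medians computed from $\mathcal Z_2$, the lemma is applied given $\mathcal Z_1$. There are $O(n)$ medians, so $P[\Omega^c]\le Cn^{-7}$. The following claims hold on $\Omega$.

**Claim 5.** *We have $0\le\widehat\sigma^2-\sigma^2\le C\ell^2\tau$ and $|\widehat m_3-m_3|\le C\ell^2\tau$. Moreover, $\sup_J|\widehat b_{J,D}-\Pi_Db|\le t_D/4$ for all $J$ and all $D\in\mathcal D$.*

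**Claim 6.** *The pair $(J^*,M^*)$ is admissible.*

**Claim 7.** *Let $(J,M)$ be any admissible pair with $M\le M^*$, and let $\Delta=b-\widehat b_{J,M}$. For all $p\in[2,4]$,*
$$\mathbb E_J|\Delta|^p\le C\ell^5(t_M^p+\tau).$$

We first deduce the theorem. By Claim 6, $\widehat M\le M^*$. So $s\le2\ell^4\delta$, and Claim 7 applies to $(J,M)=(\widehat J,\widehat M)$. Put $Z=\Delta-\mathbb E_J\Delta$ and $\mu_j=\mathbb E_JZ^j$. Since $s^p\ge\ell^6t_M^p$ for $p\ge2$, we get
$$\mathbb E_J|Z|^p\le s^p+C\ell^5\tau,\qquad2\le p\le4.\tag{8}$$

Given $X\in J$, the residual $R$ has mean $\mathbb E_J\Delta$ and central moments $\sigma^2+\mu_2$ and $m_3+\mu_3$. Its sixth moment is bounded, so $|\widehat u_j-\mathbb E_JR^j|\le C\sqrt{\ell/n}$. By (8), $\mu_j$ lies within $C\ell^5\tau$ of $[-s^j,s^j]$. Together with Claim 5, this gives
$$|\widehat\mu_j-\mu_j|\le C\ell^5\tau,\qquad j=2,3.\tag{9}$$

Given $\mathcal Z_1$ and $\mathcal Z_2$, the residuals used in $\widehat g$ are i.i.d. with density $g(x)=\mathbb E_Jf(x-\Delta)$. Their number is at least $n/(2LK)$, except with probability $e^{-cn}$. Apply Proposition 3.1 at the four evaluation points and use the Lipschitz property of $g$. On $\Omega$, outside an event of probability $Cn^{-9}$, we obtain
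$$\Big|\widetilde f(x_0)-\sum_iw_i\mathbb E_Jf(x_0+is-Z)\Big|\le C\sqrt{\rho_n}.$$
By (6), the sums $\sum_iw_i\mathbb E_J(is-Z)^j$ for $j=0,1,2,3$ are equal to $1$, $0$, $\mu_2-\widehat\mu_2$ and $\widehat\mu_3-\mu_3$. Let $p=\min(\beta,4)$. Taylor's formula at $x_0$ and (9) yield
$$|\widetilde f-f|(x_0)\le C\big(\sqrt{\rho_n}+\ell^5\tau+s^p+\mathbb E_J|Z|^p\big).$$
By (7), $s^p\le C\ell^{16}(\delta^\beta+\tau)$. For the last term there are three cases.

- If $\beta\ge2$, it is bounded by (8).
- If $\beta<2$, it is at most $\mu_2^{\beta/2}\le C\ell^8(\delta^\beta+n^{-\beta/4})$, by (7) and (8).
- If $b\in\mathcal B_1(\alpha,L)$, Claim 5 gives $|b-\widehat b_{J,M^*}|\le t_{M^*}$ on the selected interval. Then $|\Delta|\le2t_{M^*}$ by (T2), and the term is at most $C(\ell\delta)^p$ for every $\beta$.

Now square, and note that $\ell^{32}/n\le C\rho_n$. The exceptional events contribute $O(n^{-5})$, because $|\widetilde f|\le Cn$. This proves both assertions. $\square$

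*Proof of Claim 5.* Every $D$-cell $I$ has probability $p_I\asymp1/D$. Hence
$$a(J,D):=\tfrac12\mathbb E\big[(b(X)-b(X'))^2\,|\,E_{J,D}\big]=\frac{\sum_Ip_I^2\,\mathrm{Var}(b(X)\,|\,X\in I)}{\sum_Ip_I^2}\asymp\mathbb E_J(b-\Pi_Db)^2.\tag{10}$$
Let $S$ and $T$ be defined like $\widehat S$ and $\widehat T$, with conditional expectations in place of medians. Then $S=\sigma^2+a(J,D)$. Writing $b,b'$ for $b(X),b(X')$, we also have
$$\tfrac12\mathbb E[(Y-Y')^2(Y+Y')\,|\,X,X']=m_3+\sigma^2(b+b')+\tfrac12(b-b')^2(b+b').$$
Consequently $|T-m_3|\le4L\,a(J,D)$.

Let $h$ be the constant 1 or one of the three polynomials in $(Y,Y')$ used in Step 1. In the notation of Lemma 10.2, the function $Dh\mathbf 1_{E_{J,D}}$ has $\zeta_1\le C$ and $\zeta_2\le CD$. Its median is thus within $Ce_D/\ell\le C/\ell$ of its mean. These means are bounded, and $DP[E_{J,D}]\asymp1$. Taking ratios gives
$$|\widehat S-S|+|\widehat T-T|\le e_D.\tag{11}$$
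At the minimizer $(J_0,D_0)$ of Step 1, it follows that for every $D\in\mathcal D'$
$$a(J_0,D_0)+e_{D_0}\le\widehat\sigma^2-\sigma^2\le a(J^*,D)+3e_D.$$
Since $a(J^*,D)\le CD^{-2\alpha}$, the choice $D\asymp n^{2/(4\alpha+1)}$ bounds the right-hand side by $C\ell^2\tau$. The first two assertions follow.

For $D\in\mathcal D$, the functions $DY\mathbf 1_I(X)$ and $D\mathbf 1_I(X)$ have $\zeta_1\le CD$. The same ratio argument gives an error at most $C\sqrt{\ell D/n}\le t_D/4$. $\square$

*Proof of Claim 6.* We first consider an arbitrary pair $(J,M)$. Put $\Delta=b-\widehat b_{J,M}$ and $q_D=\Pi_D(\Delta^2)+\sigma^2-\widehat\sigma^2$. By Claim 5, $\Delta$ and $\widehat\sigma^2$ are bounded. The function $D(R^2-\widehat\sigma^2)(R'^2-\widehat\sigma^2)\mathbf 1_{E_{J,D}}$ has mean
$$Q=D\sum_Ip_I^2\,q_D(I)^2\asymp\mathbb E_Jq_D^2 .$$
Its expectation given $(X,Y)$, with $X\in I$, is $Dp_Iq_D(I)(R^2-\widehat\sigma^2)$. Thus $\zeta_1\le CQ$ and $\zeta_2\le CD$, and Lemma 10.2 gives
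$$|\widehat Q-Q|\le Q/2+C\ell\sqrt D/n.\tag{12}$$

Now take $(J^*,M^*)$. Test (T1) follows from (11), since $a(J^*,D)\le CD^{-2\alpha}$ and $\alpha_{M^*}\le\alpha$. Test (T2) follows from Claim 5, since $|\Pi_Db-\Pi_{M^*}b|\le C\delta\le t_D/2$ on $J^*$. Finally, $|\Delta|\le t_{M^*}$ on $J^*$, so (7) gives
$$Q\le C(t_{M^*}^4+\ell^4\tau^2)\le C(t_{M^*}^4+\ell^4/n).$$
Since $D\ge n^{1/3}$, (12) implies (T3). $\square$

*Proof of Claim 7.* Put $\alpha'=\alpha_M$ and $\kappa=\max\{2\alpha',4\alpha'/(4\alpha'+1)\}$. As $\alpha'\ge\alpha_{M^*}\ge\alpha-C/\ell$, we have
$$M^{-\kappa}\le M/n\le t_M^2,\qquad n^{-\kappa}\le C\tau.\tag{13}$$
For $D\in\mathcal D'$ with $D\ge M$, the function $\widehat b_{J,M}$ is constant on the $D$-cells. Hence (T1), (10), (11) and Claim 5 give
$$\mathbb E_J(\Delta-\Pi_D\Delta)^2\le C\ell^2\big(D^{-2\alpha'}+\sqrt D/n+\tau\big).\tag{14}$$
For $D\in\mathcal D$ with $D\ge M$, let $\pi_D=P_J[|\Delta|>3t_D]$. Note that $t_M\le t_D\le1$. We shall prove that
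$$t_D^p\pi_D\le C\ell^2\big(t_D^{p-2}D^{-\kappa}+t_M^p+\tau\big).\tag{15}$$

• Suppose that $\alpha'\ge1/4$, so that $\kappa=2\alpha'$. By (T2) and Claim 5, $|\Pi_D\Delta|\le2t_D$. Hence $\pi_D\le t_D^{-2}\mathbb E_J(\Delta-\Pi_D\Delta)^2$. Since $\sqrt D/n\le\tau$, (14) gives (15).

• Suppose that $\alpha'<1/4$, so that $\kappa=4\alpha'/(4\alpha'+1)$. If $t_D^2\le\widehat\sigma^2-\sigma^2$, then $t_D^p\le C\ell^2\tau$ and (15) holds. Otherwise, let $D'$ be the largest power of two not exceeding $D^{2/(4\alpha'+1)}$. Then $D\le D'\le D^2$, so $D'\in\mathcal D'$. Moreover,
$$D'^{-2\alpha'}\le2D^{-\kappa},\qquad\ell^2\sqrt{D'}/n\le t_D^2D^{-\kappa}.$$
By Jensen's inequality, $(\Pi_{D'}\Delta)^2\le\Pi_{D'}(\Delta^2)\le q_{D'}+t_D^2$. Thus $|\Delta|>3t_D$ implies $|\Delta-\Pi_{D'}\Delta|>t_D$ or $q_{D'}>3t_D^2$. Using (14), (12) and (T3), we get
$$\begin{aligned}\pi_D&\le t_D^{-2}\,\mathbb E_J(\Delta-\Pi_{D'}\Delta)^2+t_D^{-4}\,\mathbb E_Jq_{D'}^2\\&\le C\ell^2t_D^{-2}(D^{-\kappa}+\tau)+Ct_D^{-4}\big(\ell t_M^4+t_D^2D^{-\kappa}\big).\end{aligned}$$
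This gives (15), because $t_D^{p-4}t_M^4\le t_M^p$.

The function $D\mapsto t_D^{p-2}D^{-\kappa}$ is a constant times a power of $D$. On $[M,n]$ it is therefore largest at an endpoint, and (13) bounds it by $t_M^p+C\ell^2\tau$.

Finally, consecutive values of $t_D$, $D\in\mathcal D$, have ratio $\sqrt2$, the largest is at least $1/\sqrt2$, and $\Delta$ is bounded. Hence
$$\mathbb E_J|\Delta|^p\le Ct_M^p+C\sum_{D\in\mathcal D,\,D\ge M}t_D^p\pi_D .$$
The sum has $O(\ell)$ terms, each at most $C\ell^4(t_M^p+\tau)$. $\square$

## 9. PROOFS OF THEOREMS 4.2 AND 5.2

For the upper bound in Theorem 4.2, apply (4) with $\widehat b=b_0$ and $A_k=J_k$ on the event $\{N\ge\bar N/2\}$. Use the estimate 0 on its complement, which has probability at most $Ke^{-\bar N/8}$.

For the lower bounds we may take $b_0=0$. We use Le Cam's method with two mixtures [11]. Consider two error densities $f_0,f_1$, each combined with a prior on $b$. If the two resulting laws of the sample are at total variation distance at most $1/2$, any test between them errs with probability at least $1/4$ under one of them. The minimax risk is then at least $(f_0-f_1)^2(x_0)/16$. We always obtain a distance below $1/4$. We may therefore use limits of mixtures, and priors which give the class probability $1-o(1)$.

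For laws $G_1,\dots,G_K$ on $[-1,1]$, let $P(f;G_1,\dots,G_K)$ be the law of $n$ i.i.d. pairs in which $X$ is uniform and, given $X=x\in J_k$, $Y$ has density $f*G_k$. This law is a limit of mixtures of models (1) with error density $f$ and $b(J_k)\subset\mathrm{Supp}\,G_k$. Indeed, cut each $J_k$ into $H$ cells and draw the value of $b$ on each cell independently from $G_k$. The two laws can be coupled so that they agree unless two design points share a cell. This has probability at most $n^2/H$, and we let $H\to\infty$. The Dirac mass at 0 is denoted by $G_0$.

Sections 9.1–9.3 prove Theorem 4.2. Sections 9.1 and 9.3–9.5 prove Theorem 5.2.

### 9.1. The Term $\bar N^{-2\beta/(2\beta+1)}$

Fix an integer $r>\beta$. Let $\chi$ be a smooth compactly supported function with $\chi(0)=1$ and vanishing moments of orders $0,\dots,r-1$. For a small constant $\varepsilon$, put
$$h=\varepsilon\bar N^{-1/(2\beta+1)},\qquad f_0=\varphi,\qquad f_1=\varphi+h^\beta\chi\big((\cdot-x_0)/h\big).$$
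Both densities belong to $\mathcal F(\beta,L_0)$. Let $G$ have a smooth density supported in $[-1,1]$. Then $(f_1-f_0)*G$ is supported in a fixed compact set and is $O(h^{\beta+1+r})$.

The Kullback divergence between the two laws $P(f_i;G_0,G,\dots,G)$ is at most $n$ times the $\chi^2$-divergence for one observation. It is therefore bounded by
$$C\bar Nh^{2\beta+1}+Cnh^{2(\beta+1+r)}.$$
This is small, since $n\le\bar N^2$ and $r>\beta$. The gap at $x_0$ is $h^\beta$. $\square$

### 9.2. The Term $\delta^{2\min(\beta,2)}$

We use oscillating perturbations, as is customary in deconvolution (Fan [5]). Take a large $u$ with $ux_0\in2\pi\mathbb Z$, and put
$$a=\pi/u,\qquad\theta=u^{-\beta},\qquad z_\pm=1\pm\theta e^{-u^2/2},\qquad f_\pm(x)=\varphi(x)(1\pm\theta\cos ux)/z_\pm.\tag{16}$$
The number $a$ can be chosen within a factor 2 of any small value. The $f_\pm$ are even densities in $\mathcal F(\beta,L_0)$, and $(f_+-f_-)(x_0)\ge ca^\beta$.

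Let $\delta>0$. Choose $a\le\delta$, with $a\asymp\delta$, below a small constant. Let $G$ be uniform on $\{-a,a\}$. Then
$$P(f;G,\dots,G)=P(f*G;G_0,\dots,G_0).$$
If $\beta<2$, take $f=f_+$. Since $f*G(x)=(\varphi*G)(x)(1-\theta\cos ux)/z_+$, the gap at $x_0$ is $(2\theta\varphi(x_0)+O(a^2))/z_+\ge ca^\beta$.

If $\beta\ge2$, let $f$ be the centered normal density of variance 1 or 2, chosen so that $f''(x_0)\ne0$. The gap is then at least $ca^2$. In both cases $f*G\in\mathcal F(\beta,L_0)$ for $L_0$ large enough. $\square$

### 9.3. The Cost of the Unknown Region

Let $K\ge2$. We prove the lower bound $c(\log K/\bar N)^{\beta/2}$ with functions $b$ that vanish on one interval. This suffices for Theorem 4.2 also when $\beta>2$, because $\log K/\bar N$ is dominated by the term of Section 9.1.

Use (16) with $\varepsilon\log K/(16\bar N)\le a^4\le\varepsilon\log K/\bar N$, where $\varepsilon$ is a small constant. Let $B$ be binomial with parameters $(6,1/2)$. Let $G^+$ and $G^-$ be the laws of $a(B-3)$ given that $B-3$ is even and odd, respectively. A shift by an odd multiple of $a$ reverses the sign of $\cos ux$. Hence, for signs $s$ and $t$,
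$$f_s*G^t(x)=(\varphi*G^t)(x)\,(1+st\,\theta\cos ux)/z_s.\tag{17}$$
Both laws $G^\pm$ are symmetric, and $32(\varphi*G^--\varphi*G^+)$ is the sixth central difference of $\varphi$ with step $a$. For small $a$, it follows that
$$\varphi*G^\pm\ge\frac\varphi2,\qquad|\varphi*G^\pm-\varphi|\le Ca^2e^{2|x|}\varphi,\qquad|\varphi*G^+-\varphi*G^-|\le Ca^6e^{2|x|}\varphi.\tag{18}$$

Put $s_k=+$ for $k\le\lfloor K/2\rfloor$ and $s_k=-$ otherwise. Let $P_s=P(f_s;G^{ss_1},\dots,G^{ss_K})$. By (17), the oscillating factor on $J_k$ is $1+s_k\theta\cos ux$ under both $P_+$ and $P_-$. By (18), their likelihood ratio for one observation is $1+O(a^6e^{2|Y|})$. Their Kullback divergence is thus at most
$$Cna^{12}\le C(\log\bar N)^3/\bar N,$$
which is small.

It remains to insert an interval on which $b=0$. For each $k$ with $s_k=s$, let $P_{s,k}$ be obtained from $P_s$ by replacing $G^+$ with $G_0$ on $J_k$. Let $\bar P_s$ be the average of these laws; there are at least $K/3$ of them. For one observation, the likelihood ratio of $P_{s,k}$ with respect to $P_s$ is
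$$1+\mathbf 1_{J_k}(X)\Big(\frac{\varphi}{\varphi*G^+}(Y)-1\Big).$$
Under $P_s$, the product of two such ratios has mean 1 if $k\ne k'$. If $k=k'$, its mean is at most $1+Ca^4/K$, by (18). For $C\varepsilon\le1$, we deduce that
$$\chi^2(\bar P_s,P_s)\le\frac3K\big(e^{C\bar Na^4}-1\big)\le\frac3K(K^{C\varepsilon}-1)\le3C\varepsilon .$$
By the triangle inequality, $\bar P_+$ and $\bar P_-$ are at distance less than $1/4$. Both are limits of mixtures over $\Theta_K(0)\subset\mathcal B_K(\alpha,L)$. The squared gap at $x_0$ is at least $ca^{2\beta}$, which is the required order. $\square$

### 9.4. The Term $n^{-2\alpha\beta/(2\alpha+1)}$

Let $\delta=n^{-\alpha/(2\alpha+1)}$ and $M=\lceil n^{1/(2\alpha+1)}\rceil$, so that $n/M\le\delta^{-2}$. Under both hypotheses we take
$$b_\xi=\sum_{j=0}^M\xi_j\Lambda_j,\qquad\Lambda_j(x)=(1-|Mx-j|)_+,$$
with independent $\xi_j\sim\mathcal N(0,\delta^2/\ell^2)$. Then $\sum_j\Lambda_j=1$ on $[0,1]$, and $|b_\xi|_\alpha\le2M^\alpha\max_j|\xi_j|\to0$ in probability.

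Put $u=\ell^3/\delta$, $\eta=\delta u^{-\beta}\le\delta^2/\ell^3$ and $z_\pm=1\pm e^{-\ell^6/2}$. In this subsection the error densities are
$$f_\pm(x)=(1-\eta)\,\varphi\Big(x+\frac{\eta x_0}{1-\eta}\Big)+\frac{\eta}{\delta z_\pm}\,\varphi\Big(\frac{x-x_0}\delta\Big)\big(1\pm\cos u(x-x_0)\big).$$
They are centered. The $j$th derivative of the second term is $O(u^{j-\beta})$, so $f_\pm\in\mathcal F(\beta,L_0)$. The gap at $x_0$ is at least $cu^{-\beta}=c\delta^\beta\ell^{-3\beta}$. It suffices to show that the total variation distance tends to 0.

Call an observation *marked* if its error comes from the second component. We reveal the marks, which can only increase the distance. The design and the marks have the same law under both hypotheses.

Let $m=\lceil\ell\rceil$, and consider the intervals $[j/M,(j+2m+2)/M]$ for $-1\le j\le M$. The number of marked points in one of them is binomial with mean at most $C\ell^{-2}$. It exceeds $m$ with probability at most $(C\ell^{-2})^m=o(1/n)$. By Chernoff's bound, the total number of points in it exceeds $8m/\delta^2$ with probability $o(1/n)$. We may therefore fix a design and marks for which neither excess occurs in any of these intervals.

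Call $j$ *active* if $\Lambda_j(X_i)>0$ for some marked $i$. Split the active indices into maximal runs $\mathcal S$ of consecutive integers. A marked point activates at most two indices, and they belong to the same run. This has two consequences.

- Each run has at most $2m$ elements. Indeed, $2m+1$ consecutive active indices would require more than $m$ marked points in one of the intervals above.
- The function $\sum_{j\in\mathcal S}\Lambda_j$ equals 1 at the marked points attached to $\mathcal S$, and 0 at all other marked points.

The conditional density of the responses can be written as
$$p_\pm(y)=z_\pm^{-n_1}\int\Gamma(y,\xi)\prod_{\mathcal S}F_{\mathcal S}^\pm(y,\xi)\,d\xi .$$
Here $n_1$ is the number of marks. The function $\Gamma$ is the product of all the Gaussian factors, including the prior, and does not depend on the sign. The factor $F^\pm_{\mathcal S}$ is the product of $1\pm\cos u(y_i-x_0-b_\xi(X_i))$ over the marked points attached to $\mathcal S$.

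We change the signs one run at a time, integrating first along the lines $t\mapsto\xi+t\mathbf 1_{\mathcal S}$. Along such a line, the factors of the other runs are constant. The functions $F_{\mathcal S}^\pm$ are nonnegative and $2\pi/u$-periodic in $t$. They are translates of each other, so they have the same mean over a period. The factor $\Gamma$ is proportional to a normal density $\nu$ in $t$, whose variance $v$ satisfies
$$\frac1v\le\frac{2m\ell^2}{\delta^2}+\frac{8m}{\delta^2}+\frac m{\delta^2}\le\frac{C\ell^3}{\delta^2}.$$
The three terms come from the prior, the unmarked points and the marked points. Thus $u^2v\ge c\ell^3$, and the Poisson summation formula gives, uniformly in $t$,
$$\Big|\frac{2\pi}u\sum_{k\in\mathbb Z}\nu\Big(t+\frac{2\pi k}u\Big)-1\Big|\le2\sum_{k\ge1}e^{-k^2u^2v/2}\le Ce^{-c\ell^3}.$$
So $\int\nu F_{\mathcal S}^+$ and $\int\nu F_{\mathcal S}^-$ agree up to a factor $1+O(e^{-c\ell^3})$, uniformly in the line and in $y$. All integrands are nonnegative, there are at most $n$ runs, and $(z_+/z_-)^n\to1$. Hence $p_+/p_-\to1$ uniformly. $\square$

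### 9.5. The Term $n^{-8\alpha/(4\alpha+1)}$

As in [17], we compare a random regression function with an increase of the error variance. To handle the uniform design we use windows whose squares sum to one, a device also found in [1].

Let $D=\lceil n^{2/(4\alpha+1)}\rceil$ and $a=D^{-\alpha}/\ell$. Fix $v\in\{1,2\}$ with $v\ne x_0^2$. Under the first hypothesis, $b=0$ and the errors are $\mathcal N(0,v+a^2)$. Under the second, the errors are $\mathcal N(0,v)$ and
$$b(x)=a\sum_{j=0}^D\xi_j\cos\big(\tfrac\pi2(Dx-j)\big)\mathbf 1_{\{|Dx-j|\le1\}},$$
with independent standard normal $\xi_j$. Then $|b|_\alpha\to0$ in probability, and $\mathrm{Var}\,b(x)=a^2$ for all $x\in[0,1]$. The gap at $x_0$ is at least $ca^2$.

Given the design, the responses are centered Gaussian with covariance $(v+a^2)\mathrm{Id}$ or $(v+a^2)(\mathrm{Id}+F)$. The matrix $F$ has zero diagonal, its eigenvalues are at least $-1/2$, and $|F_{ij}|\le a^2\mathbf 1_{\{|X_i-X_j|\le2/D\}}$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback divergence is at most
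$$\tfrac12\mathbb E\,\mathrm{tr}F^2\le2a^4n^2/D\le2\ell^{-4}.$$
This gives the lower bound $ca^4\asymp\ell^{-4}n^{-8\alpha/(4\alpha+1)}$ and completes the proof of Theorem 5.2. $\square$

## 10. APPENDIX: DEVIATION INEQUALITIES

The first part of the next lemma is Bernstein's inequality. The second follows from Chernoff's method and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Lemma 10.1.** *Let $\xi_1,\dots,\xi_N$ be independent with $N^{-1}\sum\mathbb E\xi_i^2\le w$. Let $S=N^{-1}\sum(\xi_i-\mathbb E\xi_i)$ and $y>0$.*

(1) *If $|\xi_i|\le H$, then $P[|S|>\sqrt{2wy/N}+2Hy/N]\le2e^{-y}$.*

(2) *If $\xi_i\ge0$, then $P[S<-\sqrt{2wy/N}]\le e^{-y}$.*

**Lemma 10.2.** *For a symmetric function $h$ of two observations, let $\zeta_1=\mathbb E(\mathbb E[h\,|\,X,Y])^2$ and $\zeta_2=\mathbb Eh^2$. For a function of one observation, let $\zeta_1=\mathbb Eh^2$ and $\zeta_2=0$. For large $n$, with probability at least $1-n^{-8}$,*
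$$|\mathrm{med}(h)-\mathbb Eh|\le C\big(\sqrt{\ell\zeta_1/n}+\ell\sqrt{\zeta_2}/n\big).$$

*Proof.* The blocks have size $m\asymp n/\ell$. Each block average has variance at most $V=4\zeta_1/m+2\zeta_2/(m(m-1))$. It therefore lies within $2\sqrt V$ of $\mathbb Eh$ with probability at least $3/4$. By Hoeffding's inequality, the probability that at least half of the blocks fail is at most $\exp(-\lceil64\ell\rceil/8)\le n^{-8}$. $\square$
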